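# The union of pairwise intersections of independent sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlay $m$ graphs on one vertex set and keep the edges covered at least twice. Ochoa's test for correlation maximizes the density of this graph over all overlays. We ask how large the maximum is when the layers are independent. For layers $\mathcal G(n,d/n)$ and even $m$, it converges to $\min\{m\varrho(d)/2,\ m-1\}$, where $\varrho(d)$ is the limiting densest-subgraph ratio. When $\varrho(d)\le 2-2/m$, the layers can be overlaid so that almost every edge is covered exactly twice, and the statistic has the same limit for independent layers as for isomorphic ones. For odd $m$ we find the limit outside the range $1<d<3.588\ldots$. We also solve the overlay problem for random regular layers, for every $m$. In particular, four independent cubic graphs cancel modulo 2, up to $O(n^{3/4})$ edges.

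## 1 Introduction

An edge that appears in several layers of a network suggests that the layers have a common source. If the vertex correspondence is unknown, however, agreement can be manufactured by choosing the correspondence well. This paper measures how much agreement can be manufactured among independent sparse layers.

**Models.** Fix $m\ge2$. We observe graphs $G=(G_1,\dots,G_m)$ on $[n]$. Let $s\in(0,1]$ and $q=ps$.

$H_0$ (*independence*): the layers are independent samples of $\mathcal G(n,q)$.

$H_1$ (*correlated*): each layer independently retains each edge of a parent $\mathcal G(n,p)$ with probability $s$, and is then relabeled.

For $\Pi\in S_n^m$, let $G_i^{\Pi_i}$ be $G_i$ relabeled by $\Pi_i$. The union of pairwise intersections is

$$\mathcal H_\Pi=\bigcup_{i<j}G_i^{\Pi_i}\cap G_j^{\Pi_j}.$$

Write $\mathcal E_\Pi$ for its edge set and $\mathcal E_\Pi(U)$ for its edges inside $U$. Ochoa [13] introduced the statistic

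$$\mathcal T(G)=\max_\Pi\ \max_{|U|\ge n/\log n}\frac{|\mathcal E_\Pi(U)|}{|U|}.$$

Requiring $\Pi_1=\mathrm{id}$ does not change its value.

**Problem statement.** What is the limit of $\mathcal T$ under $H_0$? In particular, can independent supercritical layers be overlaid so that nearly all of their edges belong to $\mathcal H_\Pi$?

### 1.1 Background and related work

Ding and Du [6] used $\mathcal T$ with $m=2$ to obtain a sharp detection threshold, improving on Wu, Xu and Yu [16]. For general $m$, $p=n^{-\alpha+o(1)}$ and $nps^2=\Theta(1)$, Ochoa [13] showed that $\mathcal T\le (m-1)/\alpha+o(1)$ under $H_0$ and deduced a sufficient condition for detection. Converse bounds for several layers appear in [1, 14].

The overlap of *two* independent graphs is well understood. Ding, Du and Gong [7, Theorem 1.1] proved that for $q=n^{-a}$ with $1/2<a<1$, the maximum number of common edges is $(1+o(1))n/(2a-1)$ with high probability (w.h.p.). For $q=d/n$, Zhu [17] proved that it equals the size of a maximal forest of one graph, up to $o(n)$. In particular, two layers with $d>1$ always disagree on linearly many edges, as Bollobás and Riordan [3] had shown. For two regular graphs the overlap is $n+\Theta(n/\log n)$, by work of D'Ascenzo and Michielan described in [17].

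We write $e_B(U)$ for the number of edges of a graph $B$ inside $U$.

**Proposition 1.1** ([2]; [6, Section 2.1]). *For $B\sim\mathcal G(n,d/n)$, the ratio $\max_{U\neq\emptyset}e_B(U)/|U|$ converges in probability to a constant $\varrho(d)\ge d/2$. The function $\varrho$ is continuous, equals $1$ on $(0,1]$, and is strictly increasing on $[1,\infty)$. For $d>1$, w.h.p. the maximum is attained by a set of size $\Omega(n)$.*

The number $\varrho^{-1}(2)=3.588\ldots$ is the 2-orientability threshold [5, 9].

### 1.2 Our contribution

All limits below are in probability.

**Theorem 1.2.** *Assume $H_0$.*

*(a) If $q=d/n$ with $d>0$ fixed and $m$ is even, then*

$$\mathcal T(G)\to\min\Big\{\frac m2\varrho(d),\ m-1\Big\}.\tag{1}$$

*(b) If $q=d/n$ and $m$ is odd, then (1) holds when $d\le1$ or $d\ge\varrho^{-1}(2)$. For the remaining $d$, up to $o(1)$, the statistic lies between $\frac{m-1}2\varrho(d)$ and the right side of (1).*

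*(c) If $nq\to\infty$ and $nq^2=n^{-\alpha+o(1)}$ with $\alpha\in(0,1]$, then $\mathcal T(G)\to(m-1)/\alpha$ for every $m$.*

Part (a) is the main result. For $\alpha<1$, part (c) is a short consequence of [7].

**Theorem 1.3.** *Assume $H_0$ with $q=d/n$, $m$ even and $\varrho(d)\le2-2/m$. Then $\max_\Pi|\mathcal E_\Pi|/n\to md/4$. Equivalently, some overlay covers all but $o(n)$ edges of the layers exactly twice.*

Thus two independent layers can cancel modulo 2 only when $d\le1$, whereas a bounded number of them can cancel for every $d<3.588\ldots$.

**Theorem 1.4.** *Let $G_1,\dots,G_m$ be independent uniform $d$-regular graphs, with $d\ge3$ fixed and $n$ even. For every $m\ge2$,*

$$\frac1n\max_\Pi|\mathcal E_\Pi|\to\min\Big\{\frac12\Big\lfloor\frac{md}2\Big\rfloor,\ m-1\Big\}.$$

*For $m=4$ and $d=3$, w.h.p. some overlay covers all but $O(n^{3/4})$ edges exactly twice.*

The difficulty can be seen from [17]. In a cancellation with $d>1$, each layer must share edges with at least two others. The sharing pattern therefore contains a cycle of layers, and the vertex correspondences must be consistent around it. Matching forests one pair of layers at a time does not ensure this. We impose all the identifications together and bound the second moment by averaging centralizer sizes along forests on $[m]$.

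Several ingredients come from earlier work. Cycle decompositions drive the second moment computations in [6, 16], and spanning trees on the set of layers are used to count alignments in [14]. Resampling a graph given its neighborhood types follows Bordenave and Caputo [4]. Local augmenting-path algorithms are due to Nguyen and Onak [12] and Elek and Lippner [8]. Combining a weak second moment bound with concentration is Frieze's idea [11].

## 2 Overlaying independent layers

Put $r=\lfloor m/2\rfloor$. For $t\ge0$ and a graph $B$ on $[n]$, define

$$f_t(G)=\max_{\Pi,U}\big(|\mathcal E_\Pi(U)|-t|U|\big),\qquad \varphi_t(B)=\max_U\big(r\,e_B(U)-t|U|\big),$$

where $U$ ranges over all subsets of $[n]$. Let $\psi_t=\varphi_t-\varphi_{m-1}$.

**Theorem 2.1.** *Assume $H_0$ with $q=d/n$. For every rational $t\in[0,m-1]$ and every $\varepsilon>0$, w.h.p.*

$$f_t(G)\ge\psi_t(G_1)-\varepsilon n.$$

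**Lemma 2.2.** *Theorem 2.1 implies Theorems 1.2 and 1.3.*

*Proof.* **Upper bounds.** Every edge of $\mathcal H_\Pi$ belongs to two layers. So for $q=d/n$, w.h.p. all $\Pi$ and $U$ satisfy

$$2|\mathcal E_\Pi(U)|\le\sum_i e_{G_i}(\Pi_i^{-1}U)\le m(\varrho(d)+o(1))|U|.\tag{2}$$

We also recall the union bound of [13]. Suppose $nq^2=n^{-\alpha+o(1)}$, which includes $q=d/n$ with $\alpha=1$, and fix $\tau>(m-1)/\alpha$. With $\Pi_1=\mathrm{id}$, there are at most $\binom nk n^{(m-1)k}$ choices of a $k$-set $U$ and the maps $\Pi_i^{-1}|_U$. For each choice, the pairs in $U$ belong to $\mathcal E_\Pi$ independently, with probability at most $m^2q^2$. By the Chernoff bound,

$$\mathbb P[\mathcal T\ge\tau]\le\sum_{k\ge n/\log n}\Big[(e\log n)\,n^{m-1}\big(em^2nq^2/\tau\big)^{\tau}\Big]^k=o(1).$$

**Lower bound for $q=d/n$.** Take rationals $0<t<t'<\min\{r\varrho(d),m-1\}$. W.h.p. $\varphi_{t'}(G_1)=\Omega(n)$. For $d>1$ this follows from Proposition 1.1. For $d\le1$, use the linearly many components that are paths on $k$ vertices, with $k$ a large constant.

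A maximizer $U$ for $\varphi_{t'}(G_1)$ has linear size, since its density is bounded. Hence

$$\psi_t(G_1)\ge\varphi_t(G_1)-\varphi_{t'}(G_1)\ge(t'-t)|U|=\Omega(n).$$

Theorem 2.1 gives $f_t(G)=\Omega(n)$. A maximizer for $f_t$ then has ratio greater than $t$, and it has linear size by (2). Therefore

$$\mathcal T\ge\min\{r\varrho(d),\,m-1\}-o(1).$$

This proves (a), and it proves (b) for $d>1$.

Now let $m$ be odd and $d\le1$. Choose a prime $k>m$. For $i\in[m]$, let $N_i$ be the matching on $\mathbb Z_k$ formed by the $(k-1)/2$ pairs of distinct points with sum $i$. Two distinct reflections of $\mathbb Z_k$ generate a transitive group, so $N_i\cup N_j$ is a Hamilton path for $i\ne j$. Place a $k$-vertex path of layer $i$ on $N_i\cup N_{i+1}$, where $N_{m+1}=N_1$. Repeating this on linearly many disjoint copies of $\mathbb Z_k$ gives ratio $m(k-1)/(2k)$. Letting $k$ grow completes (b).

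**Growing degree.** For $\alpha=1$, the lower bound in (c) follows by monotonicity from the case $d=4$. For $\alpha<1$, color the edges of $G_1$ independently and uniformly with $2,\dots,m$. Align $G_j$ with color class $j$, using [7] with $a$ slightly larger than $(1+\alpha)/2$. This gives $m-1$ disjoint sets of at least $(1-o(1))n/(2a-1)$ common edges. Take $U=[n]$ and let $a\downarrow(1+\alpha)/2$.

**Cancellation.** Under the assumptions of Theorem 1.3, we have $\varphi_0(G_1)=mdn/4+o(n)$, and $\varphi_{m-1}(G_1)=o(n)$ by Proposition 1.1. Apply Theorem 2.1 with $t=0$. The matching upper bound holds because the layers have $mdn/2+o(n)$ edges in total. □

The proof of Theorem 2.1 has three steps. We first decide, by a local rule, which layers should agree on each type of edge. We then show that these decisions can be realized with probability $e^{-O(\sqrt n)}$ when the layers have the same neighborhood statistics. Concentration finishes the argument.

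**Types.** Let $B$ be a graph on $[n]$ with a coloring $\mathrm{col}:[n]\to[K]$. For $g\ge2$, call it *$(\Delta,g)$-good* if:

- its degrees are at most $\Delta$;
- its girth exceeds $g$;
- distinct vertices within distance $g$ have distinct colors.

For any colored graph, define

$$x^0(v)=\mathrm{col}(v),\qquad x^{j+1}(v)=\big(x^j(v),\ \text{the multiset }\{x^j(u):u\sim v\}\big).$$

Given a depth $h$, call $x^h(v)$ the *type* of $v$ and $x^{h+1}(v)$ its *class*. We use the same words for the corresponding vertex sets. When degrees are at most $\Delta$, there are at most $D=D(\Delta,K,h)$ possible classes.

Let $S_{ab}$ be the set of vertices of type $a$ that have a neighbor of type $b$. It is a union of classes. If $B$ is good, adjacent vertices have different types, and the edges between types $a$ and $b$ form a bijection $S_{ab}\to S_{ba}$. Let $\mathcal C(B)$ be the set of graphs obtained by replacing these bijections, one for each unordered pair $\{a,b\}$, by arbitrary bijections.

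**Designs.** Assign to each edge $e$ of $B$ a matching $M(e)$ on $[m]$, possibly empty. An *element* is a pair $z=(e,\{i,j\})$ with $\{i,j\}\in M(e)$. It represents an edge to be shared by layers $i$ and $j$. The elements on the edges at a vertex $v$ form a multigraph on $[m]$, and a *forest at $v$* is an acyclic set of these elements.

A *$\kappa$-design* consists of such matchings, together with weights $w(z,v)\ge0$ at both ends of each element, satisfying:

- **(D1)** $w(z,u)+w(z,v)\ge1+\kappa$ for every element $z$ on an edge $uv$.
- **(D2)** For each $v$ there is a random forest $\mathcal F_v$ at $v$ with $\mathbb P[z\in\mathcal F_v]\ge w(z,v)$ for every element $z$ at $v$.

Its *size* is the number of elements. A design is *$h$-local* if $M(uv)$ and the weights at $u$ on $uv$ depend only on $(x^h(u),x^h(v))$. A vertex set is $h$-local if it is a union of types.

**Lemma 2.3.** *Given a rational $t\in[0,m-1]$, $\varepsilon>0$ and $\Delta$, there are $g\ge2$ and $\kappa>0$ such that for every $K$ there is an $h$ with the following property. Every $(\Delta,g)$-good graph $B$ with $K$ colors has an $h$-local set $U$ and an $h$-local $\kappa$-design, with all elements inside $U$, whose size $N$ satisfies*

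$$N-t|U|\ge\psi_t(B)-\varepsilon n.$$

This deterministic lemma is proved in Appendix A.1.

**Lemma 2.4.** *Suppose a good graph $B$ has an $h$-local $\kappa$-design of size $N$, with all elements inside an $h$-local set $U$. Let $G_1,\dots,G_m$ be independent and uniform in $\mathcal C(B)$. Then, for some $C=C(m,D,\kappa)$,*

$$\mathbb P\big[\exists\,\Pi:\ |\mathcal E_\Pi(U)|\ge N-C\big]\ge e^{-C\sqrt n}.$$

*Proof.* Order the types. For $a<b$, let $\sigma^i_{ab}:S_{ab}\to S_{ba}$ be the bijection in layer $i$. A *constraint* is a triple $(a,b,\{i,j\})$ such that $\{i,j\}$ belongs to the matching assigned to the edges between types $a$ and $b$.

Let $\Gamma=\prod_V\mathrm{Sym}(V)$, where $V$ ranges over the classes. For $\gamma\in\Gamma^m$, let $A_\gamma$ be the event that

$$\gamma_i\sigma^i_{ab}\gamma_i^{-1}=\gamma_j\sigma^j_{ab}\gamma_j^{-1}\quad\text{for every constraint }(a,b,\{i,j\}).$$

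Set $Z=\sum_\gamma\mathbf 1_{A_\gamma}$. Each $\sigma^i_{ab}$ occurs in at most one constraint, so $\mathbb P[A_\gamma]=P_0:=\prod 1/|S_{ab}|!$, the product being over constraints.

For $\pi\in\Gamma$, let $\chi_{ab}(\pi)$ count the bijections $\sigma:S_{ab}\to S_{ba}$ with $\pi\sigma=\sigma\pi$. Then

$$\mathbb P[A_{\mathrm{id}}\cap A_\gamma]=P_0^2\prod_{(a,b,\{i,j\})}\chi_{ab}(\gamma_i^{-1}\gamma_j).$$

The law of the layers is invariant under $\Gamma^m$. Hence, with $\gamma$ uniform in $\Gamma^m$,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E_\gamma\prod_{(a,b,\{i,j\})}\chi_{ab}(\gamma_i^{-1}\gamma_j).\tag{3}$$

If a permutation $\pi$ has $c_\ell$ cycles of length $\ell$, its centralizer has order $\zeta(\pi)=\prod_\ell\ell^{c_\ell}c_\ell!$. For uniform $\pi\in S_k$, the mean of $\zeta(\pi)$ is the number of conjugacy classes. Thus

$$\mathbb E\,\zeta(\pi)=\mathrm{part}(k)\le e^{3\sqrt k},\tag{4}$$

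where $\mathrm{part}(k)$ is the number of partitions of $k$.

Put $\Lambda=D^{1/\kappa}$. The quantity $\Lambda^c/(\ell^cc!)$ is at most $1$ when $\ell\ge\Lambda$, and it is always at most $e^\Lambda$. So the number of cycles of any permutation satisfies $D^{\mathrm{cyc}(\pi)}\le e^{\kappa\Lambda^2}\zeta(\pi)^\kappa$. If $S$ is a union of classes and $\pi\in\Gamma$, bounding multinomial coefficients now gives

$$\zeta(\pi|_S)\le D^{\mathrm{cyc}(\pi|_S)}\prod_{V\subset S}\zeta(\pi|_V)\le C_1\prod_{V\subset S}\zeta(\pi|_V)^{1+\kappa},\tag{5}$$

with $C_1=C_1(D,\kappa)\ge1$.

Either $\chi_{ab}(\pi)=0$, or the restrictions of $\pi$ to $S_{ab}$ and $S_{ba}$ have the same cycle type. In the second case, $\chi_{ab}(\pi)=\zeta(\pi|_{S_{ab}})=\zeta(\pi|_{S_{ba}})$. Let $w,w'\le1$ be the two weights of a constraint. By (D1) and (5),

$$\begin{aligned}\chi_{ab}(\pi)&\le\zeta(\pi|_{S_{ab}})^{w/(1+\kappa)}\,\zeta(\pi|_{S_{ba}})^{w'/(1+\kappa)}\\&\le C_1^2\prod_{V\subset S_{ab}}\zeta(\pi|_V)^{w}\prod_{V\subset S_{ba}}\zeta(\pi|_V)^{w'}.\end{aligned}$$

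After this substitution, the expectation in (3) factors over the classes. Fix a class $V$ and a vertex $v\in V$. The constraints involving $V$ correspond to the elements at $v$. For $z=(e,\{i,j\})$, write $\zeta_z=\zeta(\gamma_i^{-1}\gamma_j|_V)\ge1$. By (D2) and Jensen's inequality, the factor belonging to $V$ satisfies

$$\mathbb E_\gamma\prod_z\zeta_z^{w(z,v)}\le\mathbb E_\gamma\exp\Big(\mathbb E_{\mathcal F_v}\sum_{z\in\mathcal F_v}\log\zeta_z\Big)\le\mathbb E_{\mathcal F_v}\mathbb E_\gamma\prod_{z\in\mathcal F_v}\zeta_z.$$

Along the edges of a forest on $[m]$, the permutations $\gamma_i^{-1}\gamma_j|_V$ are independent and uniform. By (4), the last expression is at most $e^{3m\sqrt n}$. We conclude that

$$\mathbb EZ^2\le e^{O(\sqrt n)}(\mathbb EZ)^2.\tag{6}$$

It remains to ensure that different constraints produce different edges. Given $A_\gamma$, the common bijections of the constraints are independent and uniform. Counted with multiplicity, they have $N$ edges, all in $\mathcal E_\gamma(U)$. Any two of them share at most one edge in expectation. By Markov's inequality, with conditional probability at least $1/2$ there are at most $2m^2D^2$ coincidences.

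Let $Z'\le Z$ count the $\gamma$ for which both $A_\gamma$ and this bound hold. Then $\mathbb P[Z'>0]\ge(\mathbb EZ/2)^2/\mathbb EZ^2$, and (6) proves the lemma. □

*Proof of Theorem 2.1.* Fix $\varepsilon>0$. Changing one edge of one layer changes $f_t(G)$ and $\psi_t(G_1)$ by at most $m$. Their edge-exposure martingales therefore have total conditional variance $O(n)$. By Freedman's inequality [10], there is $\beta=\beta(\varepsilon,d,m)>0$ such that each differs from its mean by more than $\varepsilon n$ with probability at most $2e^{-\beta n}$.

We choose the remaining constants in this order:

1. $\delta=\beta/(5m)$.
2. $\Delta\ge2$ such that $\mathbb P[\mathrm{Bin}(n,d/n)\le\Delta]\ge e^{-\delta}$ for all large $n$.
3. $g$ and $\kappa$ from Lemma 2.3.
4. $K$ such that $1-\Delta^{g+1}/K\ge e^{-\delta}$.
5. $h$ from Lemma 2.3.

By Harris's inequality, a layer has degrees at most $\Delta$ and girth greater than $g$ with probability at least

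$$e^{-\delta n}\prod_{k=3}^g\big(1-(d/n)^k\big)^{n^k}=\Omega(e^{-\delta n}).$$

Since $\delta<\beta$, we may also require $\psi_t\ge\mathbb E\psi_t-\varepsilon n$ and retain probability at least $e^{-2\delta n}$. Color the vertices of every layer independently and uniformly from $[K]$. Revealing the colors one at a time shows that such a layer is $(\Delta,g)$-good with conditional probability at least $e^{-\delta n}$.

The *profile* of a colored graph lists the number of vertices in each class. Good graphs have at most $(n+1)^D$ profiles. Hence there is a good $B$ with $\psi_t(B)\ge\mathbb E\psi_t-\varepsilon n$ whose profile has probability at least $e^{-4\delta n}$.

Condition every layer on having this profile, and then on its function $x^{h+1}$. Relabel each layer so that this function, and hence the coloring, agrees with that of $B$. This does not change $f_t$.

We claim that the graphs with this coloring and this function $x^{h+1}$ are exactly the members of $\mathcal C(B)$. In such a graph each vertex has the same neighbor types as in $B$, so the graph belongs to $\mathcal C(B)$. Conversely, a member of $\mathcal C(B)$ has the same functions $x^0,\dots,x^{h+1}$ as $B$. This follows by induction, because $x^h$ determines $x^j$ for $j\le h$.

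All members of $\mathcal C(B)$ have the same number of edges. So the conditioned layers are independent and uniform in $\mathcal C(B)$. Lemmas 2.3 and 2.4 now give, for large $n$,

$$\mathbb P\big[f_t(G)\ge\mathbb E\psi_t-2\varepsilon n-C\big]\ge e^{-4m\delta n-C\sqrt n}>2e^{-\beta n}.$$

Concentration forces $\mathbb Ef_t\ge\mathbb E\psi_t-3\varepsilon n-C$. Applying it again gives $f_t(G)\ge\psi_t(G_1)-6\varepsilon n$ w.h.p. As $\varepsilon$ was arbitrary, the theorem follows. □

Theorem 1.4 follows from a simpler form of the same argument, given in Appendix A.2.

### 2.1 Implications

**Corollary 2.5.** *Let $m$ be even, $nps=d$, and $\tau_0=m\varrho(d)/2$.*

*(a) If $\varrho(d)\le2-2/m$, then for every $s$ and every constant $\tau\ne\tau_0$, the test that declares correlation when $\mathcal T\ge\tau$ has total error probability at least $1-o(1)$.*

*(b) If $s=1$, then $\mathcal T\to\tau_0$ under $H_1$. The limits under $H_0$ and $H_1$ therefore differ if and only if $\varrho(d)>2-2/m$.*

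*Proof.* Inequality (2) uses only the marginal laws, so $\mathcal T\le\tau_0+o(1)$ under $H_1$. In case (a), $\mathcal T\to\tau_0$ under $H_0$. Thus w.h.p. the test errs under $H_0$ if $\tau<\tau_0$, and under $H_1$ if $\tau>\tau_0$.

For (b), take a linear-size set $U$ in the parent with density arbitrarily close to $\varrho(d)$. Align all the layers correctly and group them into $m/2$ pairs. Apply to each pair an independent uniform permutation of $U$. The resulting $m/2$ copies of the induced graph lie in $\mathcal H_\Pi$ and share $O(1)$ edges in expectation. □

For isomorphic layers, the mean degree at which the two limits separate thus *increases* with even $m$, from $1$ towards $3.588\ldots$. Adding layers can make this statistic worse. If $nps^2>1$ and $nps<\varrho^{-1}(2)$ are fixed, the test of [6] succeeds on any two layers, while Corollary 2.5(a) applies for all large even $m$. These parameters lie outside the sufficient condition of [13].

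We have not determined the limit for odd $m$ and $1<d<\varrho^{-1}(2)$. Parity can be a real obstruction. For five cubic layers, $\mathcal H_\Pi$ has maximum degree at most $7$, so its density is at most $7/2$, whereas the analogue of (1) gives $15/4$. A proof of (1) for odd $m$ would have to use more about the layers than their maximum density.

## References

[1] T. Ameen and B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450, 2026.

[2] V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Annals of Applied Probability* 26, 2016.

[3] B. Bollobás and O. Riordan. Sparse graphs: metrics and random models. *Random Structures & Algorithms* 39, 2011.

[4] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probability Theory and Related Fields* 163, 2015.

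[5] J. Cain, P. Sanders and N. Wormald. The random graph threshold for $k$-orientability and a fast algorithm for optimal multiple-choice allocation. *SODA*, 2007.

[6] J. Ding and H. Du. Detection threshold for correlated Erdős–Rényi graphs via densest subgraphs. arXiv:2203.14573, 2022.

[7] J. Ding, H. Du and S. Gong. A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs. arXiv:2210.07823, 2022.

[8] G. Elek and G. Lippner. Borel oracles. An analytical approach to constant-time algorithms. *Proceedings of the AMS* 138, 2010.

[9] D. Fernholz and V. Ramachandran. The $k$-orientability thresholds for $G_{n,p}$. *SODA*, 2007.

[10] D. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

[11] A. Frieze. On the independence number of random graphs. *Discrete Mathematics* 81, 1990.

[12] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.

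[13] D. Ochoa. A detection threshold for correlated multi-graphs. MIT UROP+ paper, 2026.

[14] L. Vassaux and L. Massoulié. The feasibility of multi-graph alignment: a Bayesian approach. arXiv:2502.17142, 2025.

[15] N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.

[16] Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. arXiv:2008.10097, 2020.

[17] V. Zhu. Maximum edge overlap of independent sparse random graphs via common spanning forests. arXiv:2612.40189, 2026.

## A Appendix

### A.1 Proof of Lemma 2.3

Choose an integer $L\ge(3m+r^2\Delta)/\varepsilon$ and set $g=7L$. Every ball of radius $3L$ in $B$ is then a tree whose vertices have distinct colors.

A *round* updates the data at each vertex and its half-edges by a common rule, applied to the colored ball of radius $3L$ and the data on it. If the old data are determined by $x^j$, the new data are determined by $x^{j+3L}$. It therefore suffices to build $U$ and the design in a number of rounds bounded independently of $B$. We call data obtained in this way *local*.

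Two distinct paths of length at most $2L$ with the same color sequence are vertex-disjoint. Indeed, a shared vertex would occupy the same place on both, and each vertex has at most one neighbor of each color. All paths with a given color sequence can thus be processed in one round. A *sweep* through all color sequences of a given length takes a bounded number of rounds.

Let $U_0$ be a local set and let $\mu\ge1$, $\nu\ge0$ be integers. An *allocation* on $B[U_0]$ assigns integers $y(e,v)\ge0$ to its half-edges, with sum at most $\mu$ on each edge and at most $\nu$ at each vertex. An edge or vertex is *saturated* if its bound is attained. The total $|y|$ is at most

$$\mathrm{cut}(W):=\nu|W|+\mu\big(e_B(U_0)-e_B(W)\big)\qquad\text{for every }W\subset U_0.$$

**Lemma A.1.** *There are a local allocation $y$ and a local set $W\subset U_0$ with $|y|\ge\mathrm{cut}(W)-\nu n/L$.*

*Proof.* An augmenting path with $k$ steps starts with an unsaturated edge and one of its endpoints $v_0$. It follows edges $v_{i-1}v_i$ with $y(v_{i-1}v_i,v_{i-1})>0$ and ends at an unsaturated vertex $v_k$.

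Start from $y=0$. For $k=0,\dots,L$ in turn, sweep through the paths with $k$ steps and augment along each as much as possible. As usual for network flows, augmenting along a shortest augmenting path creates no new one of equal or smaller length. So at the end there is none with at most $L$ steps.

Let $Y_k$ be the set of vertices reachable in at most $k$ such steps from an endpoint of an unsaturated edge. Every vertex of $Y_L$ is saturated. Choose $k<L$ with $|Y_{k+1}\setminus Y_k|\le n/L$, and set $W=Y_{k+1}$. Every edge not inside $W$ is saturated. Every vertex of $Y_k$ receives its whole load $\nu$ from edges inside $W$. Adding these two contributions proves the bound. □

**Step 1: the set $U$.** Apply Lemma A.1 with $U_0=[n]$ and $\nu/\mu=t/r$, and call the resulting set $U$. Its cut is within $\nu n/L$ of the minimum, so

$$r\,e_B(U)-t|U|\ge\varphi_t(B)-tn/L.$$

Apply the lemma again with $U_0=U$, $\mu=r$ and $\nu=m-1$. Every cut is now at least $r\,e_B(U)-\varphi_{m-1}(B)$. We obtain a local allocation with

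$$|y|-t|U|\ge\psi_t(B)-2mn/L.\tag{7}$$

**Step 2: rounding.** Call an edge *split* if $y$ is positive at both of its ends, and put

$$\Phi=\sum_{uv}y(uv,u)\,y(uv,v)\le r^2\Delta n.$$

Along a path of $L$ split edges, move one unit across every edge, all in the same direction. The interior loads do not change. The changes in $\Phi$ for the two directions add up to $-2L$, so one direction lowers $\Phi$ by at least $L$. Use that direction and discard the unit that arrives at the last vertex. The result is an allocation, and discarding does not increase $\Phi$.

Sweep through the paths of length $L$, repeating this operation on each for as long as all its edges are split. At most $r^2\Delta n/L$ units are lost. An edge that is not split is never modified, so no path of $L$ split edges remains. The split edges now form trees of diameter less than $L$.

**Step 3: the matchings.** We first note that any integers in $[0,r]$ with sum at most $m-1$ are the sizes of edge-disjoint matchings in a Hamilton path on $[m]$. List the edges of the path as $e_1,e_3,\dots,e_2,e_4,\dots$, and take consecutive blocks of the required sizes, largest first. Adjacent edges are at least $r-1$ places apart in this list, so blocks of size less than $r$ are matchings. A block of size $r$ consists of all the odd edges or all the even edges, and is also a matching.

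Thus each vertex $v$ can choose a forest $F_v$ on $[m]$, partitioned into matchings $M(e,v)$ of sizes $y(e,v)$. Root each tree of split edges at its vertex of least color and proceed outwards. At a vertex $v$ with parent $u$, permute the ground set of $F_v$ so that $M(uv,v)$ and $M(uv,u)$ cover disjoint subsets of $[m]$. This is possible because their sizes add up to at most $r$.

Now $M(uv)=M(uv,u)\cup M(uv,v)$ is a matching for every edge inside $U$. Set $M(e)=\emptyset$ on the other edges. We say that $v$ *owns* the elements of $F_v$. This step takes one round and produces $|y|$ elements.

**Step 4: the weights.** Let $z=(vu,\{i,j\})$, with $i<j$, be owned by $v$. If $i$ and $j$ are connected in $F_u$, let $\mathrm{succ}(z)$ be the first element on the path from $i$ to $j$ in $F_u$. Otherwise $z$ has no successor. In both cases, adding $z$ to $F_u$ and removing its successor, if any, gives a forest.

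The successor contains $i$, and $M(uv)$ is a matching, so the successor lies on an edge other than $uv$. A chain of successors therefore follows a non-backtracking walk in $B$. If the chain has at most $2L$ elements, this walk is a path.

Keep the successor map fixed and sweep through the paths of length $2L$. On each path, examine the chains $z_1,\dots,z_{2L}$ one at a time. If no element of the chain has been deleted, delete $z_L$.

The first halves of the chains that cause deletions are disjoint. Otherwise, the later chain would contain the element deleted by the earlier one. So at most $mn/L$ elements are deleted. For a surviving element $z$, let $\ell(z)$ be the number of elements in the longest chain of survivors starting at $z$. Then $1\le\ell(z)<2L$.

Put $\eta=1/(2m\Delta)$ and $\kappa=\eta^{2L}$. Give each survivor $z$ weight $1-\eta^{\ell(z)}$ at its owner and weight $2\eta^{\ell(z)}$ at its other end. These weights are local and satisfy (D1).

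To check (D2) at $u$, start with the survivors in $F_u$. Select at most one survivor $z$ at $u$ that $u$ does not own, choosing each with probability $2\eta^{\ell(z)}$. These probabilities sum to at most $1$, since there are at most $m\Delta$ elements at $u$. Add the selected element and remove its successor, if present. The result is a forest.

Each element not owned by $u$ is included with the required probability. An owned survivor $z'$ is removed only when the selected element has successor $z'$, and such an element has level $\ell(z')+1$. This happens with probability at most $2m\Delta\,\eta^{\ell(z')+1}=\eta^{\ell(z')}$, which proves (D2).

The losses in (7), Step 2 and Step 4 total at most $(3m+r^2\Delta)n/L\le\varepsilon n$. □

### A.2 Proof of Theorem 1.4

For $d\ge3$, a uniform $d$-regular graph is contiguous to the union of $d$ independent uniform perfect matchings conditioned to be disjoint. The probability of disjointness is bounded away from zero (see [15] for both facts). Contiguity passes to finite products, so we may take each layer to be an unconditioned union of $d$ matchings. Let $f=\max_\Pi|\mathcal E_\Pi|$.

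**Upper bound.** Degrees in $\mathcal H_\Pi$ are at most $\lfloor md/2\rfloor$, which gives the first term of the minimum.

For the second, fix $\Pi$ and reveal the matchings layer by layer. A uniform perfect matching contains $k$ given disjoint pairs with probability

$$\prod_{i=1}^k(n-2i+1)^{-1}\le(2e/n)^k.$$

So, given the past, it contains $k$ edges of earlier layers with probability at most $2^{mdn}(2e/n)^k$. Summing over the ways to divide the common edges among the matchings gives $\mathbb P[|\mathcal E_\Pi|\ge k]\le e^{O(n)}n^{-k}$. A union bound over the $(n!)^{m-1}$ overlays with $\Pi_1=\mathrm{id}$ gives $f\le(m-1)n+O(n/\log n)$ w.h.p.

**Lower bound.** Put $N=\min\{\lfloor md/2\rfloor,\,2m-2\}$. There is a multigraph $J$ on $[m]$ with $N$ edges and degrees at most $d$ that is the sum of two forests $F$ and $F'$. Take $F$ to be the path $1,2,\dots,m$, and take $F'$ to be:

- a second copy of $F$, if $d\ge4$ or $m=2$;
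- the path $2,1,3$, if $d=m=3$;
- the path $2,1,m,3$ together with a maximum matching on $\{4,\dots,m-1\}$, if $d=3$ and $m\ge4$.

Assign to each edge $ij$ of $J$ one perfect matching of layer $i$ and one of layer $j$, using no matching twice. Let $Z$ count the $\gamma\in S_n^m$ under which every assigned pair of matchings coincides. Let $\chi(\pi)$ count the perfect matchings fixed by $\pi$.

By Burnside's lemma, $\mathbb E\chi(\pi)^2$ for uniform $\pi$ is the number of orbits of $S_n$ on ordered pairs of perfect matchings. An orbit is determined by the lengths of the alternating cycles, so this number is $\mathrm{part}(n/2)$. We compute as in (3), apply Cauchy–Schwarz to the products over $F$ and $F'$, and use independence along each forest:

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E_\gamma\prod_{ij\in J}\chi(\gamma_i^{-1}\gamma_j)\le\mathrm{part}(n/2)^{N/2}=e^{O(\sqrt n)}.$$

Two independent perfect matchings share at most one edge in expectation. The last step in the proof of Lemma 2.4 therefore gives

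$$\mathbb P[f\ge Nn/2-O(1)]\ge e^{-O(\sqrt n)}.$$

Switching two edges in one matching changes $f$ by at most $2$. Azuma's inequality, applied as the matchings are exposed, gives $\mathbb P[|f-\mathbb Ef|>x]\le2e^{-\Omega(x^2/n)}$. Comparing the two bounds shows that $\mathbb Ef\ge Nn/2-O(n^{3/4})$. Hence $f\ge Nn/2-O(n^{3/4})$ w.h.p.

For $m=4$ and $d=3$, this gives $3n-O(n^{3/4})$ edges covered at least twice. The layers have $6n$ edges in total, so all but $O(n^{3/4})$ of them are covered exactly twice. □
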